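\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\scshape Density ratio tilting without the density ratio: minimax one-round distributed regression under overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
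\maketitle

\begin{abstract}
Density ratio tilting lets the lead site of a research network reweight its own records to imitate those of the other sites, so that no information matrix has to be transferred. It requires a model for the ratio. We determine the cost of removing that model, assuming only that each ratio has second moment at most $\omega\ge2$ under the lead site's distribution. We consider Gaussian linear regression with $K$ sites of $n$ records, $p$ common coefficients, $O(p)$ nuisance coefficients per site, and bounded, well-conditioned covariates. Each site sends, once, its local estimate and $b$ further bits. We show that the minimax excess squared error over the pooled maximum likelihood estimator is of order
\[
\frac{p}{Kn}\min\Big(1,\ \frac{p\log\omega}{b}+\frac{p\,\omega}{n}\Big),
\]
provided that $p\ge C$, $n\ge Cp\log(Kp)$, $2\le K\le cn/p$ and $b\le cp^2$. If the lead site is told the ratios at its own records, the term in $b$ disappears and the other term remains. Thus, in this range, tilting with a known ratio is rate optimal, and an unknown ratio costs about $p\log\omega$ bits per site, far fewer than a $p\times p$ matrix. The upper bound is attained by calibrating the lead site's weights to random projections of each remote information matrix. The method uses no likelihood. With sample splitting and moment conditions on the local estimators, it extends to bounded, smooth estimating equations.

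\bigskip
\noindent\emph{KEY WORDS}: Calibration; communication complexity; covariate shift; distributed inference; minimax lower bound
\end{abstract}

Hospitals in a research network can often exchange summary statistics but not patient records. Their patients also differ, so the sites carry different amounts of information about different combinations of the parameters. A plain average of the local estimates then loses efficiency \citep{dobriban2021,duan2022}. Weighting each estimate by its information matrix repairs the loss \citep{gu2022}, but every site must then release a number of statistics that is quadratic in the dimension.

The surrogate likelihood of \citet{wang2017} and \citet{jordan2019} avoids this transfer by letting the records of one lead site supply the curvature of the whole likelihood. It presumes a common distribution. \citet{duan2022} adapted it to heterogeneous sites by weighting each lead record with a fitted density ratio. This needs a model for the whole record. A regression likelihood describes only the outcome given the covariates, so it gives the right ratio only if the covariate distributions agree or are modelled too. An estimating equation gives no ratio at all, and \citet{duan2022} list this as an open direction. \citet{liu2025} tilt moment equations by fitting and transferring a copula model of each site's covariates. There is also reason for pessimism: \citet{arjevani2015} show that, for worst-case quadratic objectives, one round of communication is of little use unless the number of bits is quadratic in the dimension.

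In this paper we ask how far tilting can be taken. Does it need a model for the ratio, or only overlap between the populations? And when the ratio is known, could the lead site make better use of its records? We answer both questions for one round of communication in linear regression, under the conditions listed in the abstract. Overlap is enough. With short messages, efficient estimation is possible exactly when the number of bits per site is large compared with $p\log\omega$ and the sample size is large compared with $p\,\omega$. Knowing the ratio removes the first requirement and leaves the second unchanged. The lower bounds hold for arbitrary messages and arbitrary computation. To our knowledge, no earlier one-round method is efficient with subquadratic messages under overlap alone, and the dependence of the minimax risk on overlap was not known.

Our method combines several existing ideas. Matching weights to external moments is calibration \citep{deville1992}, and its entropy form is used by \citet{signorovitch2010} and \citet{hainmueller2012}. Here the aim is to recover about $p^2$ moments while matching only about $p$ random combinations of them. That a set of small Gaussian width is determined by few random projections is classical \citep[Ch.~9--10]{vershynin2018}. Random moments are used for learning by \citet{gribonval2021} and for private query release by \citet{nikolov2023}. The lead sample acts as side information in the sense of \citet{wyner1976}, and our one-bit encoder is the quantizer of \citet{boufounos2012}. The factor $\log\omega$ recalls the cost of transmitting a sample when both parties know a reference distribution \citep{harsha2010}. In our setting the sender does not know the lead distribution, and the lead site has only a sample from it.

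\section{Tilting with a known density ratio}

Site $j\in\{1,\dots,K\}$ holds records $O_{1j},\dots,O_{nj}$ drawn from $P_j$. All records are independent, and Site 1 is the lead site. Let $w_j=dP_j/dP_1$. Suppose Site 1 needs the mean
\[
\bar g_j=\frac1n\sum_{i=1}^n g(O_{ij})
\]
of a known function $g$ with values in $\R^m$, where $m$ is large. Matrices are treated as vectors with the Frobenius norm. For a probability vector $\pi=(\pi_1,\dots,\pi_n)$, write
\[
g_\pi=\sum_{i=1}^n\pi_i\,g(O_{i1}),\qquad \KL(\pi)=\sum_{i=1}^n\pi_i\log(n\pi_i).
\]
Tilting, in its self-normalized form, replaces $\bar g_j$ by $g_{\pi^*}$, where $\pi_i^*$ is proportional to $w_j(O_{i1})$. We take $\pi^*$ uniform if all these ratios vanish. In \citet{duan2022}, $g$ consists of derivatives of the log-likelihood and $w_j$ is a ratio of fitted densities.

Our minimax results concern the model
\begin{equation}\label{model}
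Y_{ij}=X_{ij}^\T\beta+Z_{ij}^\T\gamma_j+e_{ij},
\end{equation}
where the errors $e_{ij}$ are standard normal and independent of the covariates. The parameter $\beta\in\R^p$ is common and $\gamma_j\in\R^{d-p}$ is specific to the site. In this model $P_j$ denotes the unknown distribution of $W_{ij}=(X_{ij},Z_{ij})\in\R^d$. Let $H_j=n^{-1}\sum_iW_{ij}W_{ij}^\T$, let $(\bar\beta_j,\bar\gamma_j)$ be the local least squares estimate, and let
\[
J_j=\{(H_j^{-1})_{\beta\beta}\}^{-1}
\]
be the partial information matrix. Profiling out the $\gamma_j$ shows that the pooled maximum likelihood estimator is
\begin{equation}\label{pooled}
\hat\beta=\Big(\sum_{j=1}^KJ_j\Big)^{-1}\sum_{j=1}^KJ_j\bar\beta_j .
\end{equation}
Given the covariates, it is unbiased and attains the Cram\'er--Rao bound $(n\sum_jJ_j)^{-1}$. Once the local estimates have arrived, Site 1 lacks only the matrices $H_j$, which are means of $g(W)=WW^\T$.

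\section{Calibrated tilting for an unknown density ratio}

Suppose $\|g\|\le L$ and $\int w_j^2\,dP_1\le\omega$, and put $D=\log(4\omega)$. The weights $\pi^*$ are now unavailable, but $\KL(\pi^*)$ is of order at most $D$. The set of all $g_\pi$ with $\KL(\pi)\le D$ has Gaussian width at most $L(2D)^{1/2}$, whatever the values of $m$ and $n$. Site 1 can compute this set, and a few random projections of $\bar g_j$ suffice to locate a good point in it. The ratio itself is never estimated.

The sites generate independent vectors $G_1,\dots,G_k\sim N(0,I_m)$ from a shared seed. Set $\rho=L(D/k)^{1/2}$. Site $j$ sends the numbers $\ip{G_l}{\bar g_j}$, each rounded to the nearest multiple $y_{lj}$ of $\rho$. Site 1 solves the convex program
\begin{equation}\label{calib}
\hat\pi^{(j)}=\arg\min_\pi\Big\{\frac1k\sum_{l=1}^k\big|y_{lj}-\ip{G_l}{g_\pi}\big|+\frac{\rho}{D}\,\KL(\pi)\Big\}.
\end{equation}
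Algorithm 1 applies this to model \eqref{model}. The constants $\Lambda,\mu_-,\mu_+$ are those of Assumption 2 below.

\begin{algorithm}[h]
\caption{One-round estimator with calibrated tilting}
\begin{algorithmic}[1]
\STATE Take $g(W)=WW^\T$ and $L=\Lambda d$.
\STATE Each site $j\ge2$ sends $\bar\beta_j$ and $y_{1j},\dots,y_{kj}$ to Site 1.
\STATE Site 1 solves \eqref{calib} for each $j\ge2$, and sets $\tilde H_j=g_{\hat\pi^{(j)}}$ and $\tilde H_1=H_1$.
\STATE Site 1 clips the eigenvalues of each $\tilde H_j$ to $[\mu_-/2,2\mu_+]$ and sets $\tilde J_j=\{(\tilde H_j^{-1})_{\beta\beta}\}^{-1}$.
\STATE Output $\tilde\beta=(\sum_j\tilde J_j)^{-1}\sum_j\tilde J_j\bar\beta_j$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Each site sends $p+k$ numbers and receives nothing. When $H_j$ has bounded eigenvalues, the integers $y_{lj}/\rho$ take $O\{\log(2+k/d)\}$ bits each on average. Theorem 1(b) removes this logarithm with a different encoder. Its decoder searches a finite net, and we do not claim that it is computationally practical.
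\end{remark}

\section{Main results}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c$ and $C$ denote positive constants that may change between lines. They never depend on $n,K,p,d,m,k,b$ or $\omega$.

\begin{assumption}[Overlap]
For a known $\omega\ge2$ and every $j$, $P_j$ is absolutely continuous with respect to $P_1$, and $\int w_j^2\,dP_1\le\omega$.
\end{assumption}

\begin{assumption}[Design]
In model \eqref{model}, $\|W_{ij}\|^2\le\Lambda d$ almost surely, and the eigenvalues of $\Sigma_j=\E(W_{ij}W_{ij}^\T)$ lie in $[\mu_-,\mu_+]$. Here $\Lambda\ge2$, $0<\mu_-\le1/2$ and $\mu_+\ge2$ are fixed.
\end{assumption}

Assumption 1 imposes no smoothness, sparsity or parametric form on the ratios. Our first result uses no regression model.

\begin{theorem}
Suppose Assumption 1 holds and $\|g\|\le L$. There is an absolute constant $C$ such that, for every $j\ge2$, the following hold.

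(a) For every $k\ge1$, the solution of \eqref{calib} satisfies
\[
\E\|g_{\hat\pi^{(j)}}-\bar g_j\|^2\le CL^2\Big(\frac{\log\omega}{k}+\frac{\omega}{n}\Big).
\]

(b) For every $b\ge1$, Site $j$ can compute $b$ bits from $\bar g_j$ and a shared seed, from which Site 1 can compute weights satisfying the same bound with $b$ in place of $k$.
\end{theorem}

Releasing $n'$ raw records of Site $j$ would give the bound $L^2/n'$. In this sense about $\log\omega$ bits do the work of a whole record, of any dimension, up to an effective sample size of $n/\omega$.

We now turn to model \eqref{model}. Least squares need not have moments on nearly singular designs. We therefore condition on the event $\cE$ that the eigenvalues of all the $H_j$ lie in $[\mu_-/2,2\mu_+]$. By \eqref{bern} below, $\pr(\cE)\ge1-2Kd\exp(-cn/d)$. We use two criteria:
\[
R(\tilde\beta)=\E(\|\tilde\beta-\hat\beta\|^2\mid\cE),\qquad
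R_{\rm ex}(\tilde\beta)=\E(\|\tilde\beta-\beta\|^2\mid\cE)-\E(\|\hat\beta-\beta\|^2\mid\cE).
\]
The first measures the distance to the pooled estimator, as in Theorems 1 and 2 of \citet{duan2022}. The second is the excess risk. Both should be compared with the risk of $\hat\beta$, which is of order $p/(Kn)$.

\begin{definition}
In a \emph{$b$-bit protocol}, the sites share a random seed that is independent of the data. Each site $j\ge2$ delivers $(\bar\beta_j,\bar\gamma_j)$ exactly, together with a string $M_j\in\{0,1\}^b$ that is any measurable function of its data and the seed. Site 1 computes $\tilde\beta$ from these, its own data and the seed. In an \emph{oracle protocol}, Site 1 is also told $w_j(W_{i1})$ for all $i$ and $j$.
\end{definition}

\begin{theorem}
Suppose Assumptions 1 and 2 hold, $K\ge2$, and $n\ge Cd\log(Kd)$ for a large enough $C$. Then Algorithm 1 satisfies
\[
R(\tilde\beta)=R_{\rm ex}(\tilde\beta)\le\frac{C}{Kn}\min\Big(p,\ \frac{d^2\log\omega}{k}+\frac{d^2\omega}{n}\Big).
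\]
For every $b\ge1$, some $b$-bit protocol satisfies the same statement with $b$ in place of $k$. The oracle protocol that uses the weights $\pi^*$ in step 3 has $b=0$ and satisfies it without the term in $k$. The constants depend only on $\Lambda,\mu_-,\mu_+$.
\end{theorem}

The next theorem gives the lower bounds. Its suprema are over all $\beta,\gamma_1,\dots,\gamma_K$ and all $P_1,\dots,P_K$ satisfying Assumptions 1 and 2.

\begin{theorem}
There are absolute constants $c,C>0$ with the following property. Suppose that
\begin{equation}\label{range}
\omega\ge2,\quad p\ge C,\quad n\ge Cd\log(Kd),\quad 2\le K\le cn/d,\quad 1\le b\le cp^2 .
\end{equation}
Then every $b$-bit protocol satisfies
\[
\sup R(\tilde\beta)\ge\frac{cp}{Kn}\min\Big(1,\ \frac{p\log\omega}{b}+\frac{d\,\omega}{n}\Big),
\]
and every $b$-bit oracle protocol satisfies
\[
\sup R(\tilde\beta)\ge\frac{cp}{Kn}\min\Big(1,\ \frac{d\,\omega}{n}\Big).
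\]
Both bounds also hold for $R_{\rm ex}$.
\end{theorem}

Call a sequence of protocols \emph{efficient} if the supremum of $\E(\|\tilde\beta-\beta\|^2\mid\cE)/\E(\|\hat\beta-\beta\|^2\mid\cE)$ is at most $1+o(1)$. Theorems 2 and 3 together give the following.

\begin{corollary}
Suppose \eqref{range} holds and $d/p$ is bounded. For both $R$ and $R_{\rm ex}$, the minimax value over $b$-bit protocols is of order
\[
\frac{p}{Kn}\min\Big(1,\ \frac{p\log\omega}{b}+\frac{p\,\omega}{n}\Big),
\]
and over $b$-bit oracle protocols it is of order $\{p/(Kn)\}\min(1,p\,\omega/n)$. Efficient $b$-bit protocols exist if and only if
\[
\frac{b}{p\log\omega}\to\infty\quad\text{and}\quad\frac{n}{p\,\omega}\to\infty .
\]
Efficient oracle protocols exist if and only if the second condition holds.
\end{corollary}

\begin{remark}
In the setting of Corollary 1, the oracle can be efficient only if $\omega\le n$ eventually. Hence, whenever known ratios permit efficiency, $p\log n$ bits times any diverging factor permit it without them. Overlap alone does not make averaging efficient. Even for $\omega=2$, every protocol with $b=O(p)$ loses a constant factor in the worst case, and this includes every rule that combines only the local estimates.
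\end{remark}

\begin{remark}
The oracle rate is attained with no additional bits, and $cp^2$ bits improve it by at most a constant factor. Importance sampling is known to need a sample that is large relative to the divergence \citep{agapiou2017,chatterjee2018}. Theorem 3 shows that here the requirement applies to every protocol with short messages. Some upper limit on $b$ is necessary: by Lemma~\ref{agg}, sending the rounded entries of $J_j$ makes $R$ decay exponentially in $b/p^2$.
\end{remark}

\begin{remark}
For fixed $d$ and $\omega$, the oracle estimator is within $O(K^{-1/2}n^{-1})$ of $\hat\beta$ after one transfer. This is the first term in Theorem 2 of \citet{duan2022}, which holds for general likelihoods after three transfers to the lead site. The condition $K\le cn/d$ covers their regime $K=o(n)$. Our lower bound concerns a single transfer, so it does not apply to their iterations.
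\end{remark}

\section{Estimating equations}

Since Theorem 1 uses no likelihood, it also gives a tilting method for estimating equations. Let $\theta_j=(\beta,\gamma_j)\in\Theta\subset\R^d$ solve $\int\psi(o;\theta_j)\,dP_j(o)=0$, where $\psi$ takes values in $\R^d$ and $P_j$ is the law of the whole record. Put
\[
A_j(\theta)=-\int\nabla_\theta\psi(o;\theta)\,dP_j(o),\qquad B_j(\theta)=\int\psi(o;\theta)\psi(o;\theta)^\T\,dP_j(o),
\]
and $J(A,B)=[\{A^{-1}B(A^{-1})^\T\}_{\beta\beta}]^{-1}$. Given local estimators $\bar\beta_j$, let $\beta^\circ$ be the average \eqref{pooled} with the unknown weights $J\{A_j(\theta_j),B_j(\theta_j)\}$. In fixed dimension, \citet{gu2022} show that these weights reproduce the asymptotic variance of the optimal generalized method of moments.

Each site divides its records into three disjoint parts. The first gives a pilot estimate $\theta_j^0\in\Theta$. The second, of size $n_0$, is used for tilting. The third gives $\bar\beta_j$. Let $\mathcal S$ be the set of pairs $(A,B)$ such that $B$ is symmetric, and the singular values of $A$ and the eigenvalues of $B$ lie in $[\mu_-,\mu_+]$.

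\begin{assumption}
For every $j$:
(i) $\|\nabla_\theta\psi(o;\theta)\|_F+\|\psi(o;\theta)\|^2\le\Lambda d$ for all $o$ and all $\theta\in\Theta$;
(ii) $A_j$ and $B_j$ are $\Lambda$-Lipschitz on $\Theta$ in operator norm, and $\{A_j(\theta_j),B_j(\theta_j)\}\in\mathcal S$;
(iii) $\E\|\theta_j^0-\theta_j\|^2\le\Lambda d/n_0$, $\|\mathrm{cov}(\bar\beta_j)\|_{\rm op}\le\Lambda/n$ and $\|\E\bar\beta_j-\beta\|\le a$.
\end{assumption}

Site $j$ sends $\theta_j^0$, $\bar\beta_j$ and the message of Theorem 1 for the function
\[
g(o)=\big(-\nabla_\theta\psi(o;\theta_j^0),\ \psi(o;\theta_j^0)\psi(o;\theta_j^0)^\T\big).
\]
Site 1 computes the tilted mean of $g$, using the ordinary mean for $j=1$, and moves it to a nearest point $(\tilde A_j,\tilde B_j)$ of $\mathcal S$. It outputs the average $\tilde\beta$ with weights $J(\tilde A_j,\tilde B_j)$.

\begin{theorem}
Under Assumptions 1 and 3, with the $k$ numbers of Theorem 1(a),
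\[
\E\|\tilde\beta-\beta^\circ\|^2\le\frac{Cd^2}{Kn}\Big(\frac{\log\omega}{k}+\frac{\omega}{n_0}\Big)+Ca^2 ,
\]
where $C$ depends only on $\Lambda,\mu_-,\mu_+$. With the $b$ bits of Theorem 1(b), the same bound holds with $b$ in place of $k$.
\end{theorem}

If $d=O(p)$, the bound is $o\{p/(Kn)\}$ when $k\gg p\log\omega$, $n_0\gg p\,\omega$ and $Kna^2\ll p$. Assumption 3(iii) involves only estimation within a site, and it has to be checked for the model at hand.

\section{Discussion}

In the settings studied here, tilting can dispense with a model for the density ratio, but it needs a lead sample that covers the other populations. Heterogeneity enters the communication cost through $\log\omega$ and the required sample size through $\omega$. This favours a lead site with a broad patient population.

Several questions remain. Our loss sums over coordinates, so we do not obtain efficiency or confidence intervals for every individual contrast. The bounds match only in the linear model with $d=O(p)$. When $K$ is much larger than $n/d$, the messages might teach Site 1 about its own population, and we do not know whether the term $d\,\omega/n$ persists. We have not determined the rate for interactive protocols, and we have not studied Algorithm 1 numerically.

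\newpage
\begin{center}\Large Supplementary Material\end{center}

\section*{Appendix A: two hard networks}

Both networks have a categorical covariate and a sparse group of further covariates. Within each category, the latter sometimes copy a hidden template. In Network I the templates are too long for the message. In Network II they are too rare at Site 1 for most of their rows to be observed there.

\paragraph{Templates.}
Given an integer $1\le s\le p/2$, put $r=s\lfloor p/(2s)\rfloor$, so that $p/4\le r\le p/2$. Partition $\{1,\dots,r\}$ into blocks of size $s$, and let $B(u)$ be the block containing $u$. Let $\nu$ be the uniform distribution on either $\{-1,1\}$ or $[-\surd3,\surd3]$.

The templates $\sigma^{(2)},\dots,\sigma^{(K)}$ are independent block diagonal $r\times r$ matrices. Their entries within the blocks are independent draws from $\nu$, conditioned on every block having operator norm at most $C_0s^{1/2}$. The absolute constant $C_0$ is chosen so that each block meets this condition with probability at least $1/2$ \citep[Theorem 4.4.5]{vershynin2018}.

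\paragraph{Covariates.}
Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For each $u>2r$, $W=d^{1/2}\mathbf e_u$ with probability $1/d$. For each $u\le r$, with probability $2/d$ the record has \emph{category} $u$ and
\[
W=(d/2)^{1/2}\Big(\mathbf e_u+s^{-1/2}\sum_{v\in B(u)}x_v\mathbf e_{r+v}\Big).
\]
Each $x_v$ is a fresh draw from $\nu$, unless it is copied according to the rules below. The small constant $\eta_0$ is fixed in Lemma~\ref{net}.

\emph{Network I.} Take $\nu$ uniform on $\{-1,1\}$, and
\[
s=\lceil72(b+2p)/p\rceil,\qquad\eta^2=\min\{\eta_0^2,\ (\log\omega)/s\}.
\]
At Site $j\ge2$, each $x_v$ independently copies $\sigma^{(j)}_{uv}$ with probability $\eta$. Nothing is copied at Site 1.

\emph{Network II.} Take $\nu$ uniform on $[-\surd3,\surd3]$, and
\[
s=\lfloor p/2\rfloor,\qquad\eta^2=\min\{\eta_0^2,\ \omega d/(32n)\},\qquad\eta_1=d/(8n).
\]
At Site $j\ge2$, the whole vector $x$ copies row $u$ of $\sigma^{(j)}$ with probability $\eta$. At Site 1, it copies row $u$ of $\sigma^{(j)}$ with probability $\eta_1$ for each $j\ge2$, these alternatives being mutually exclusive.

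If $p\ge580$ and $b\le p^2/288$, both choices of $s$ are at most $p/2$ and satisfy
\begin{equation}\label{rs}
rs\ge18(b+2p).
\end{equation}
In both networks no record has nonzero entries in both $X$ and $Z$. Hence $H_j$ has no $\beta\gamma$ block, $J_j$ is its $\beta\beta$ block, and its $\gamma\gamma$ block is diagonal.

\paragraph{Outcomes.}
Set $\gamma_j=0$ and draw $\beta\sim N(0,\tau^2I_p)$ independently of the templates and covariates, where $n\tau^2\ge1$. For $0<\epsilon\le1/4$, let
\[
\cE'=\{\|H_j-I_d\|_{\rm op}\le\epsilon\text{ for all }j\}\subset\cE .
\]
We write $\E'$ for expectation over all variables, including the templates and $\beta$, given $\cE'$.

On $\cE'$ the eigenvalues of $J_j^{-1}$ lie in $[1-\epsilon,1+2\epsilon]$. Given the covariates, $\bar\beta_j-\beta$, $\bar\gamma_j$ and the residual vector of Site $j$ are independent and Gaussian. We can therefore generate
\[
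n^{1/2}(\bar\beta_j-\beta)=\zeta_j+\zeta_j',\qquad\zeta_j\sim N\{0,(1-2\epsilon)I_p\},\quad\zeta_j'\sim N\{0,J_j^{-1}-(1-2\epsilon)I_p\}.
\]
Here $\beta,\zeta_1,\dots,\zeta_K$ are mutually independent. They are also independent of the templates, the covariates, the $\zeta_j'$, the $\bar\gamma_j$, the residuals and the seed. The conditional covariance of $\zeta_j'$ lies between $\epsilon I_p$ and $4\epsilon I_p$. The data of Site $j$ depend on $(\beta,\zeta_1,\dots,\zeta_K)$ only through $z_j=n^{1/2}\beta+\zeta_j$.

\paragraph{Side information.}
The \emph{label} of a record specifies its index $u$, which coordinates were copied, and from which template. Labels are independent of the templates. Let $\cL$ consist of:
\begin{itemize}
\item all labels and all fresh draws at all sites, and the covariates of Site 1;
\item the seed, all the $\bar\gamma_j$, and the residuals of Site 1.
\end{itemize}
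Given the first group, the second is independent of the templates. Given $\cL$, the covariates of Site $j\ge2$ are a function of $\sigma^{(j)}$. Finally, let $\cG_j=(\cL,z_j,\zeta_j',M_j)$.

\section*{Appendix B: lemmas}

Besides Hoeffding's inequality and the chain rule for relative entropy, we use the following standard facts.

\emph{Matrix Bernstein inequality} \citep{tropp2012}. Under Assumption 2, there is $c=c(\Lambda,\mu_+)$ such that
\begin{equation}\label{bern}
\pr(\|H_j-\Sigma_j\|_{\rm op}>x)\le2d\exp(-cnx^2/d)\qquad(0<x\le1).
\end{equation}

\emph{Sudakov's inequality} \citep[Section 7.4]{vershynin2018}. If a set contains $N$ points at mutual distances at least $\delta$, and $G$ is standard Gaussian, then $\E\sup_x\ip{G}{x}\ge c\delta(\log N)^{1/2}$, where the supremum is over the set.

\emph{Contraction with an offset} \citep{meir2003}. For independent uniform signs $\varepsilon_l$ and bounded real functions $f_0,f_1,\dots,f_k$,
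\[
\E\sup_\pi\Big\{f_0(\pi)+\sum_{l}\varepsilon_l|f_l(\pi)|\Big\}\le\E\sup_\pi\Big\{f_0(\pi)+\sum_{l}\varepsilon_lf_l(\pi)\Big\}.
\]

\emph{Gaussian Poincar\'e inequality.} An $x$-Lipschitz function of a standard Gaussian vector has variance at most $x^2$.

\emph{Variational inequality.} For probability measures $P,Q$ and bounded $f$,
\begin{equation}\label{dv}
\int f\,dP\le\KL(P\,\|\,Q)+\log\int e^f\,dQ .
\end{equation}

The first three lemmas serve the upper bounds. The first inequality in Lemma~\ref{oracle} is a vector form of a standard importance sampling bound \citep{agapiou2017}.

\begin{lemma}\label{oracle}
Under the conditions of Theorem 1, $\E\|g_{\pi^*}-\bar g_j\|^2\le10L^2\omega/n$ and $\E\{\KL(\pi^*)^2\}\le CD^2$.
\end{lemma}

\begin{lemma}\label{width}
Fix the records of Site 1, suppose $\|g\|\le L$, and let $G\sim N(0,I_m)$. For all $\lambda,x>0$,
\[
\E\sup_\pi\{\ip{G}{g_\pi}-\lambda\KL(\pi)\}\le\frac{L^2}{2\lambda},\qquad
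\E\sup_{\KL(\pi)\le x}\ip{G}{g_\pi}\le L(2x)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{agg}
Let $J_j$ and $\tilde J_j$ be nonrandom symmetric matrices with eigenvalues in a fixed compact subinterval of $(0,\infty)$. Let the $\bar\beta_j$ be independent, with $\|\mathrm{cov}(\bar\beta_j)\|_{\rm op}\le C/n$ and $\|\E\bar\beta_j-\beta\|\le a$. Then the two averages of the form \eqref{pooled}, with weights $J_j$ and $\tilde J_j$, have mean squared distance at most
\[
\frac{C}{K^2n}\sum_{j=1}^K\|\tilde J_j-J_j\|_F^2+Ca^2 .
\]
\end{lemma}

The remaining lemmas apply to either network of Appendix A, provided that
\begin{equation}\label{eta}
\eta^2\ge d/(16n).
\end{equation}

\begin{lemma}\label{net}
Given $\epsilon$, one can choose $\eta_0$ and the constants in \eqref{range}, depending only on $\epsilon$, so that the following hold. For almost every choice of templates, Assumptions 1 and 2 are satisfied and $\cE'$ has probability at least $3/4$. Moreover,
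\[
\sum_{j=1}^K\E'\|J_j-I_p\|_F^2\le C_2Kp\eta^2 ,
\]
where the absolute constant $C_2$ does not depend on $\epsilon$.
\end{lemma}

\begin{lemma}\label{reduce}
Every $b$-bit protocol in either network, and every $b$-bit oracle protocol in Network II, satisfies
\[
K^2n\,\E'\|\tilde\beta-\hat\beta\|^2\ge\frac1{24}\sum_{j=2}^K\E'\|J_j-\E'(J_j\mid\cG_j)\|_F^2-10\epsilon\sum_{j=1}^K\E'\|J_j-I_p\|_F^2 .
\]
\end{lemma}

\begin{lemma}\label{mmse}
With the constants of Lemma~\ref{net}, and $n/d$ above an absolute constant,
\[
\E'\|J_j-\E'(J_j\mid\cG_j)\|_F^2\ge p\eta^2/288\qquad(j\ge2).
\]
\end{lemma}

\section*{Appendix C: proofs of the theorems}

\subsection*{Proof of Theorem 1(a)}
Condition on the data. Write $x_\pi=g_\pi-\bar g_j$, $\lambda=\rho/D$ and $c_0=(2/\pi)^{1/2}$. Define
\[
f(\pi)=\frac1k\sum_{l=1}^k|\ip{G_l}{x_\pi}|,\qquad S=\sup_\pi\{c_0\|x_\pi\|-f(\pi)-\lambda\KL(\pi)\}.
\]
Then $\E f(\pi)=c_0\|x_\pi\|$. Rounding changes the objective in \eqref{calib} by at most $\rho/2$. Comparing $\hat\pi=\hat\pi^{(j)}$ with $\pi^*$ therefore gives
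\begin{equation}\label{basic}
c_0\|x_{\hat\pi}\|\le S+f(\hat\pi)+\lambda\KL(\hat\pi)\le S+f(\pi^*)+\lambda\KL(\pi^*)+\rho .
\end{equation}

To bound $\E S$, introduce an independent copy of the $G_l$, symmetrize, and divide the penalty equally between the two copies. Contraction and Lemma~\ref{width} give
\begin{align*}
\E S&\le2\,\E\sup_\pi\Big\{\frac1k\sum_l\varepsilon_l|\ip{G_l}{x_\pi}|-\frac\lambda2\KL(\pi)\Big\}\\
&\le2\,\E\sup_\pi\Big\{k^{-1/2}\ip{G}{g_\pi}-\frac\lambda2\KL(\pi)\Big\}\le\frac{2L^2}{\lambda k}=2\rho .
\end{align*}
The second step uses that $k^{-1/2}\sum_l\varepsilon_lG_l$ is standard Gaussian and that $\ip{G}{\bar g_j}$ has mean zero.

Since $\|x_\pi\|\le2L$, $S$ is a $2Lk^{-1/2}$-Lipschitz function of $(G_1,\dots,G_k)$. Its variance is at most $4L^2/k\le4\rho^2$, so $\E\{\max(S,0)^2\}\le16\rho^2$. Also $\E\{f(\pi^*)^2\}\le\|x_{\pi^*}\|^2$. Squaring \eqref{basic}, averaging over the data and using Lemma~\ref{oracle}, we obtain
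\[
\E\|x_{\hat\pi}\|^2\le C(\rho^2+L^2\omega/n).
\]
This is the claim, because $D\le3\log\omega$. \hfill$\square$

\subsection*{Proof of Theorem 1(b)}
Let $\delta_0=C_1L(D/b)^{1/2}$ for a large absolute constant $C_1\ge16$, and let $\delta_t=2^t\delta_0$. Any weights have error at most $2L$, so we may assume $\delta_0<2L$. Let $T$ be the first $t$ with $\delta_t\ge2L$. Then $2^T<4(b/D)^{1/2}/C_1$. For $0\le t\le T$ put $k_t=\lfloor b2^{-t-1}\rfloor$. We have
\[
\sum_tk_t\le b,\qquad k_t\ge b2^{-t-2}\ge b^{1/2}.
\]

\emph{Encoder.} At scale $t$, Site $j$ sends $k_t$ bits of the form $\phi(\bar g_j)$, where
\[
\phi(x)=\big\lfloor\ip{G}{x}/(20\delta_t)+U\big\rfloor\bmod2 .
\]
Each bit uses its own independent $G\sim N(0,I_m)$ and $U$ uniform on $[0,1]$, taken from the seed.

If $\|x-x'\|=20\delta_ty$, then $\phi(x)\ne\phi(x')$ with probability $q(y)=\E\,\mathrm{dist}(yN,2\mathbb Z)$, where $N$ is standard normal. Clearly $q(y)\le y$. The Fourier series
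\[
\mathrm{dist}(z,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{i=1,3,5,\dots}\frac{\cos(\pi iz)}{i^2}
\]
gives $q(y)\ge\{1-\exp(-\pi^2y^2/2)\}/2$. Thus the probability of disagreement is at most $0.1$ at distances up to $2\delta_t$, and at least $0.4$ at distances of $20\delta_t$ or more.

\emph{Decoder.} Before looking at the seed, Site 1 selects a maximal $\delta_t$-separated subset $\mathcal N_t$ of $\{g_\pi:\KL(\pi)\le2^tD\}$. By Sudakov's inequality and Lemma~\ref{width},
\[
\log|\mathcal N_t|\le CL^22^tD/\delta_t^2=Cb2^{-t}/C_1^2\le k_t/50
\]
when $C_1$ is large enough. A point of $\mathcal N_t$ \emph{passes} if its bits differ from those received at scale $t$ in at most $k_t/4$ places. Site 1 outputs a passing point from the smallest scale that has one. If no point passes, it uses uniform weights.

\emph{Error.} Consider the event that, at every scale $t$, all net points within $2\delta_t$ of $\bar g_j$ pass and all those at distance $20\delta_t$ or more fail. Given the data, Hoeffding's inequality bounds the probability of its complement by
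\[
\sum_{t=0}^T|\mathcal N_t|e^{-k_t/25}\le(T+1)\exp(-b^{1/2}/50)\le C/b .
\]
The complement therefore contributes at most $CL^2/b$ to the mean squared error.

Let $t^*$ be the least integer $t\ge0$ with $\delta_t\ge\|g_{\pi^*}-\bar g_j\|$ and $2^tD\ge\KL(\pi^*)$. If $t^*\le T$, some point of $\mathcal N_{t^*}$ is within $2\delta_{t^*}$ of $\bar g_j$. On the event above it passes, so the output has error at most $20\delta_{t^*}$. If $t^*>T$, the error is at most $2L\le\delta_{t^*}$. Finally,
\[
\delta_{t^*}\le\delta_0+2\|g_{\pi^*}-\bar g_j\|+2\delta_0\KL(\pi^*)/D ,
\]
and Lemma~\ref{oracle} completes the proof. \hfill$\square$

\subsection*{Proof of Theorem 2}
We have $\|WW^\T\|_F\le\Lambda d$, and $\pr(\cE)\ge1/2$ by \eqref{bern}. On $\cE$, clipping is the Frobenius projection onto a convex set that contains $H_j$, so it does not increase the error. Theorem 1(a) gives
\[
\E(\|\tilde H_j-H_j\|_F^2\mid\cE)\le Cd^2\{(\log\omega)/k+\omega/n\}.
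\]
For the other two protocols, use Theorem 1(b) and Lemma~\ref{oracle} instead.

The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, applied twice, gives $\|\tilde J_j-J_j\|_F\le C\|\tilde H_j-H_j\|_F$ on $\cE$. Both $J_j$ and $\tilde J_j$ have eigenvalues in $[\mu_-/2,2\mu_+]$, so also $\|\tilde J_j-J_j\|_F^2\le Cp$.

Given the covariates and the seed, these matrices are fixed and the $\bar\beta_j$ are independent $N\{\beta,(nJ_j)^{-1}\}$ vectors. Lemma~\ref{agg} with $a=0$ yields the bound on $R$. Under the same conditioning, $\mathrm{cov}(\hat\beta,\bar\beta_j)=(n\sum_iJ_i)^{-1}$ does not depend on $j$. The coefficients of the $\bar\beta_j$ in $\tilde\beta-\hat\beta$ sum to zero, so $\tilde\beta-\hat\beta$ is centred and uncorrelated with $\hat\beta$. Hence $R_{\rm ex}=R$. \hfill$\square$

\subsection*{Proof of Theorem 3}
Take a network satisfying \eqref{eta}. Lemmas \ref{net}--\ref{mmse} give
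\[
K^2n\,\E'\|\tilde\beta-\hat\beta\|^2\ge(K-1)p\eta^2/6912-10\epsilon C_2Kp\eta^2 .
\]
Fix $\epsilon$ to be an absolute constant so small that the right side is at least $cKp\eta^2$. This also fixes $\eta_0$ and the constants in \eqref{range}. Since $\cE'\subset\cE$ and $\pr(\cE')\ge3/4$, the average of $R(\tilde\beta)$ over the templates and $\beta$ is at least
\begin{equation}\label{bayes}
\E(\|\tilde\beta-\hat\beta\|^21_{\cE'})\ge cp\eta^2/(Kn),
\end{equation}
for every $\tau^2\ge1/n$.

Network II satisfies \eqref{eta}, because $\omega\ge2$ and $n/d$ is large. It has $\eta^2\ge c\min(1,d\omega/n)$, which proves the bound for oracle protocols. In Network I, $s\le72b/p+145$ and $\log\omega\ge\log2$, so $\eta^2\ge c\min\{1,(p\log\omega)/b\}$. For ordinary protocols, use whichever network has the larger $\eta$. That network satisfies \eqref{eta}, and the first bound follows.

For $R_{\rm ex}$, fix the templates. The posterior mean of $\beta$ given all data and the seed is
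\[
\hat\beta_\tau=\Big(n\sum_jJ_j+\tau^{-2}I_p\Big)^{-1}n\sum_jJ_j\bar\beta_j .
\]
The average of $R_{\rm ex}(\tilde\beta)$ over $\beta$ therefore equals
\[
\E(\|\tilde\beta-\hat\beta_\tau\|^2-\|\hat\beta-\hat\beta_\tau\|^2\mid\cE)\ge\tfrac12\E(\|\tilde\beta-\hat\beta\|^2\mid\cE)-2\E(\|\hat\beta-\hat\beta_\tau\|^2\mid\cE).
\]
On $\cE$ we have $\|\hat\beta-\hat\beta_\tau\|\le C\tau^{-2}\|\hat\beta\|$. The last expectation is thus $O(\tau^{-2})$ as $\tau\to\infty$, uniformly in the templates. Average over the templates, apply \eqref{bayes}, and let $\tau\to\infty$. \hfill$\square$

\subsection*{Proof of Theorem 4}
Condition on the pilots and apply Theorem 1 to the second parts of the samples, with $L=\Lambda d$ and sample size $n_0$. The tilted mean estimates $\{A_j(\theta_j^0),B_j(\theta_j^0)\}$ with mean squared error at most
\[
Cd^2\{(\log\omega)/k+\omega/n_0\}.
\]
The same bound holds for the ordinary mean at Site 1. Replacing $\theta_j^0$ by $\theta_j$ in the target adds at most $Cd\,\E\|\theta_j^0-\theta_j\|^2\le Cd^2/n_0$. The new target lies in $\mathcal S$, so moving the estimate to a nearest point of $\mathcal S$ at most doubles its error.

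By the identity for $A^{-1}-B^{-1}$ used above, the map $J(A,B)$ is Lipschitz on $\mathcal S$ in Frobenius norm. Its values have eigenvalues in a fixed compact subinterval of $(0,\infty)$. The estimated weights are independent of the $\bar\beta_j$, so Lemma~\ref{agg} applies conditionally on them and gives the result. \hfill$\square$

\section*{Appendix D: proofs of the lemmas}

\subsection*{Proof of Lemma \ref{oracle}}
Write $w_i=w_j(O_{i1})$ and $\bar w=n^{-1}\sum_iw_i$. Then $\E(1-\bar w)^2\le\omega/n$ and, even if $\bar w=0$,
\begin{equation}\label{split}
\pi_i^*=w_i/n+(1-\bar w)\pi_i^* .
\end{equation}
The vector $n^{-1}\sum_iw_ig(O_{i1})$ has mean $\int g\,dP_j$ and total variance at most $L^2\omega/n$. By \eqref{split}, it differs from $g_{\pi^*}$ by at most $L|1-\bar w|$. Hence $\E\|g_{\pi^*}-\int g\,dP_j\|^2\le4L^2\omega/n$. Since $\bar g_j$ has total variance at most $L^2/n$, the first claim follows.

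Equation \eqref{split} also gives $\|\pi^*\|\le n^{-1}(\sum_iw_i^2)^{1/2}+|1-\bar w|$, so $\E(n\|\pi^*\|^2)\le4\omega$. By Jensen's inequality, $\KL(\pi^*)\le\log(n\|\pi^*\|^2)$. Markov's inequality now gives $\pr\{\KL(\pi^*)>D+x\}\le e^{-x}$, which implies the second claim. \hfill$\square$

\subsection*{Proof of Lemma \ref{width}}
By \eqref{dv}, the first supremum is at most $\lambda\log[n^{-1}\sum_i\exp\{\ip{G}{g(O_{i1})}/\lambda\}]$. Each exponential has mean at most $\exp\{L^2/(2\lambda^2)\}$, so Jensen's inequality gives the first bound. The second expectation is then at most $L^2/(2\lambda)+\lambda x$ for every $\lambda$. Take $\lambda=L(2x)^{-1/2}$. \hfill$\square$

\subsection*{Proof of Lemma \ref{agg}}
Let $\Phi_j=(K^{-1}\sum_i\tilde J_i)^{-1}\tilde J_j-(K^{-1}\sum_iJ_i)^{-1}J_j$. Since $\sum_j\Phi_j=0$, the difference of the two averages is $K^{-1}\sum_j\Phi_j(\bar\beta_j-\beta)$. We have $\|\Phi_j\|_{\rm op}\le C$ and
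\[
\|\Phi_j\|_F\le C\|\tilde J_j-J_j\|_F+CK^{-1}\sum_i\|\tilde J_i-J_i\|_F .
\]
The mean of the difference has norm at most $Ca$. Its total variance is at most $C(K^2n)^{-1}\sum_j\|\Phi_j\|_F^2$. The Cauchy--Schwarz inequality completes the proof. \hfill$\square$

\subsection*{Proof of Lemma \ref{net}}
\emph{Design.} Since $x_v^2\le3$, we have $\|W\|^2\le2d$. For $j\ge2$, write $\sigma=\sigma^{(j)}$. The matrix $\Sigma_j-I_d$ vanishes outside its first $2r$ rows and columns, where it equals
\[
\begin{pmatrix}0&\eta s^{-1/2}\sigma\\ \eta s^{-1/2}\sigma^\T&\eta'(s^{-1}\sigma^\T\sigma-I_r)\end{pmatrix}.
\]
Here $\eta'=\eta^2$ in Network I and $\eta'=\eta$ in Network II. Thus $\|\Sigma_j-I_d\|_{\rm op}\le C\eta$.

In Network I, $\Sigma_1=I_d$. In Network II, $\Sigma_1-I_d=(\eta_1/\eta)\sum_{j\ge2}(\Sigma_j-I_d)$, which has operator norm at most $CK\eta_1$. Choose $\eta_0$ and the constant in $K\le cn/d$ so that all these norms are at most $\epsilon/2$ and $K\eta_1\le1/4$. Then Assumption 2 holds, already with $\Lambda=\mu_+=2$ and $\mu_-=1/2$. By \eqref{bern}, $\cE'$ has probability at least $3/4$ when $n\ge C\epsilon^{-2}d\log(Kd)$.

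\emph{Overlap.} The index $u$ has the same distribution at all sites, and the ratio is $1$ when $u>2r$. It suffices to bound the second moment of the ratio within each category. In Network I the ratio is $\prod_{v\in B(u)}(1+\eta\sigma_{uv}x_v)$, with second moment $(1+\eta^2)^s\le\omega$.

In Network II the template rows are almost surely distinct, and fresh draws have a continuous distribution. The ratio therefore equals
\begin{equation}\label{ratio}
\frac{\eta}{\eta_1}\ \text{ on copies of }\sigma^{(j)},\qquad 0\ \text{ on copies of other templates},\qquad\frac{1-\eta}{1-(K-1)\eta_1}\ \text{ otherwise}.
\end{equation}
Its second moment is at most $\eta^2/\eta_1+4/3\le\omega/4+4/3\le\omega$.

\emph{Frobenius bound.} Given the templates, the total variance of $J_j$ is at most
\[
n^{-1}\E\|X_{ij}\|^4\le4dp/n\le64p\eta^2,
\]
by \eqref{eta}. For $j\ge2$, the squared Frobenius distance of its mean from $I_p$ is at most $Cp\eta^2$. For $j=1$ it is at most $Cp(K\eta_1)^2\le CpK\eta^2$, because $K\eta_1\le1$ and $\eta_1\le2\eta^2$. Conditioning on $\cE'$ multiplies the sum by at most $4/3$. None of the constants in this paragraph depends on $\epsilon$. \hfill$\square$

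\subsection*{Proof of Lemma \ref{reduce}}
Throughout the proof we condition on $\cE'$.

\emph{Step 1: linearization.} Let $\bar J$, $\bar\beta$ and $\bar\zeta$ be the averages of $J_j$, $\bar\beta_j$ and $\zeta_j$ over the $K$ sites. Put
\[
\Delta=\frac1K\sum_j(J_j-\bar J)\zeta_j=\frac1K\sum_jJ_j(\zeta_j-\bar\zeta),\qquad V=\frac1{K^2}\sum_j\E'\|J_j-I_p\|_F^2 .
\]
By \eqref{pooled},
\[
n^{1/2}(\hat\beta-\bar\beta)-\Delta=(\bar J^{-1}-I_p)\Delta+\bar J^{-1}\frac1K\sum_j(J_j-\bar J)\zeta_j' .
\]
Given the covariates, the two terms on the right are centred and independent. We have $\|\bar J^{-1}-I_p\|_{\rm op}\le2\epsilon$ and $\sum_j\|J_j-\bar J\|_F^2\le\sum_j\|J_j-I_p\|_F^2$. The second moment of the right side is therefore at most $4\epsilon^2V+(1+2\epsilon)^24\epsilon V\le10\epsilon V$. It follows that
\begin{equation}\label{lin}
n\,\E'\|\tilde\beta-\hat\beta\|^2\ge\tfrac12\E'\|n^{1/2}(\tilde\beta-\bar\beta)-\Delta\|^2-10\epsilon V .
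\end{equation}

\emph{Step 2: conditional independence.} Let $\cF$ consist of $\cL$, $\beta$, and all the $\zeta_j$, $\zeta_j'$ and $M_j$. Both $\tilde\beta$ and $\bar\beta$ are functions of $\cF$. This remains true for an oracle protocol in Network II, since by \eqref{ratio} the labels almost surely determine the ratios at the lead records.

Before conditioning on $\cE'$, the templates are independent, and $\cL$ reveals only those entries copied at Site 1, whose positions are chosen independently of the templates. The templates are therefore independent given $\cL$. Given $\cL$, the event $\cE'$ restricts each template separately, so this independence survives the conditioning.

Now also condition on $(\beta,\zeta_1,\dots,\zeta_K)$. The triples $(\sigma^{(j)},\zeta_j',M_j)$, $j\ge2$, are independent of each other and of $\zeta_1'$. The law of the $j$th triple depends only on $(\cL,z_j)$. Consequently the $J_j$ are independent given $\cF$, and the law of $J_j$ given $\cF$ equals its law given $\cG_j$. The matrix $J_1$ is determined by $\cL$. Define
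\[
V_j=\E'[\{J_j-\E'(J_j\mid\cG_j)\}^2\mid\cG_j].
\]
Then
\begin{equation}\label{var}
\E'\|n^{1/2}(\tilde\beta-\bar\beta)-\Delta\|^2\ge\E'\|\Delta-\E'(\Delta\mid\cF)\|^2=\frac1{K^2}\sum_{j=2}^K\E'\{(\zeta_j-\bar\zeta)^\T V_j(\zeta_j-\bar\zeta)\}.
\end{equation}

\emph{Step 3: a site does not know its own error.} The law of $(\zeta_1,\dots,\zeta_K)$ given $\cG_j$ equals its law given $z_j$. Under that law, the $\zeta_i$ are independent and
\[
\mathrm{cov}(\zeta_j\mid z_j)=\{(1-2\epsilon)^{-1}+(n\tau^2)^{-1}\}^{-1}I_p\succeq I_p/3 .
\]
Thus $\mathrm{cov}(\zeta_j-\bar\zeta\mid\cG_j)\succeq(1-1/K)^2I_p/3\succeq I_p/12$. The matrix $V_j$ is positive semidefinite and determined by $\cG_j$, so the $j$th term of the sum in \eqref{var} is at least $\E'(\mathrm{tr}\,V_j)/12$. Combining this with \eqref{lin} proves the lemma. \hfill$\square$

\subsection*{Proof of Lemma \ref{mmse}}
Write $\sigma=\sigma^{(j)}$. For $v\in B(u)$, let $N_{uv}$ be the number of records at Site $j$ that copy $\sigma_{uv}$. Call the pair $(u,v)$ \emph{hidden} if $N_{uv}\ge n\eta/d$ and no record at Site 1 copies $\sigma_{uv}$. The set $\mathcal H$ of hidden pairs is determined by the labels.

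\emph{Many pairs are hidden.} Before conditioning on $\cE'$, $N_{uv}$ is binomial with mean $2n\eta/d$, which is at least $(n/d)^{1/2}/2$ by \eqref{eta}. When this mean is at least $48$, Chebyshev's inequality gives $\pr(N_{uv}<n\eta/d)\le1/12$. Site 1 copies $\sigma_{uv}$ with probability zero in Network I, and at most $n(2/d)\eta_1=1/4$ in Network II. Each of the $rs$ pairs is therefore hidden with probability at least $2/3$. Since $\pr(\cE')\ge3/4$,
\begin{equation}\label{many}
\E'|\mathcal H|\ge(2/3-1/4)rs\ge rs/3 .
\end{equation}

\emph{Little is learned about them.} Given $\cL$, let $Q_{\cL}$ be the law that fixes the entries of $\sigma$ copied at Site 1 and draws the other entries within the blocks independently from $\nu$. This would be the law of $\sigma$ given $\cL$ if we conditioned neither on the norms of its blocks nor on $\cE'$. These conditions together have probability at least $2^{-r/s-1}$. Write $P'$ for laws given $\cE'$. By the chain rule,
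\[
\E'\KL(P'_{\sigma\mid\cL}\,\|\,Q_{\cL})\le(r/s+1)\log2\le p\log2 .
\]

Next we bound the mutual information between $\sigma$ and $\cG_j$ given $\cL$. The vector $z_j$ is independent of $(\sigma,\cL,\zeta_j')$ and contributes nothing. Given $(\sigma,\cL)$, the vector $\zeta_j'$ is centred Gaussian with covariance between $\epsilon I_p$ and $4\epsilon I_p$. Its relative entropy with respect to $N(0,4\epsilon I_p)$ is at most $p\log2$, which bounds its contribution. The message contributes at most $b\log2$. Altogether,
\begin{equation}\label{info}
\E'\KL(P'_{\sigma\mid\cG_j}\,\|\,Q_{\cL})\le b+2p .
\end{equation}

\emph{Their posterior variance is large.} For either choice of $\nu$ and every real $y$,
\[
\int e^{-(x-y)^2}\,d\nu(x)\le\max\{(1+e^{-1})/2,\ (\pi/12)^{1/2}\}\le e^{-1/3}.
\]
Apply \eqref{dv} conditionally on $\cG_j$, with $Q=Q_{\cL}$ and
\[
f=-\sum_{(u,v)\in\mathcal H}\{\sigma_{uv}-\E'(\sigma_{uv}\mid\cG_j)\}^2 .
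\]
Using \eqref{many}, \eqref{info} and \eqref{rs}, we obtain
\[
\E'\sum_{(u,v)\in\mathcal H}\mathrm{var}'(\sigma_{uv}\mid\cG_j)\ge\tfrac13\E'|\mathcal H|-(b+2p)\ge rs/18 .
\]

Finally, entry $(u,r+v)$ of $J_j$ equals $dN_{uv}\sigma_{uv}/(2ns^{1/2})$ plus a function of $\cL$. For a hidden pair, the coefficient of $\sigma_{uv}$ is at least $\eta/(2s^{1/2})$. Hence
\[
\E'\|J_j-\E'(J_j\mid\cG_j)\|_F^2\ge\frac{\eta^2}{4s}\cdot\frac{rs}{18}\ge\frac{p\eta^2}{288},
\]
since $r\ge p/4$. \hfill$\square$

\end{document}
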